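# Searching over the Number of Knots in the Score Test for Functional Linear Concurrent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score test of Ghosal and Maity for the functional linear concurrent model depends on a number of equally spaced spline knots. We ask what happens when every number up to $K$ is tried and the most significant result is kept. On a dense grid with known error covariance, the answer has a phase transition in the smoothness of the errors. If the error process is smoother than the splines, the $K$ tests behave as if independent: $K$ times the smallest p-value is asymptotically standard exponential. Otherwise the largest standardized score is $\sqrt{2\nu\log K}+\sqrt{(1-\nu)\log\log K}+o_p(1)$ for an explicit $\nu\in(0,1)$, and we find its limit law. In this second case a correctly calibrated search over neighbouring numbers of knots is more powerful than a typical single test. For errors made of white noise and a finite rank process, penalizing the $k$th score by $b\sqrt{\log k}$ gives the usual adaptive testing rate if and only if $b=\sqrt{2\nu}$.

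## 1. Introduction

In the functional linear concurrent model, the response at each time is regressed on the covariate at that time, with a time varying coefficient (Ramsay and Silverman, 2005). Huang et al. (2002) and Wang et al. (2018) gave bootstrap tests of the hypothesis that this coefficient vanishes. Ghosal and Maity (2018) expanded the coefficient in B-splines with equally spaced knots, weighted the data by the inverse error covariance, and obtained a one-sided variance component score test. They used seven basis functions, repeated their analysis of the gait data with five to ten, and left the choice open. It is natural to ask how these repeated tests are related, and what the best of them is worth.

For nested bases the corresponding question is well understood. The largest of $K$ standardized statistics is of order $\sqrt{2\log\log K}$ and follows the law of Darling and Erdős (1956), which underlies the adaptive Neyman test of Fan (1996). Spokoiny (1996) showed that an iterated logarithm is the necessary price of adapting to unknown smoothness. Spline tests reach this price by using a geometric grid of dimensions (Breunig and Chen, 2024). Arbitrary collections of models can be combined as in Baraud et al. (2003), with guarantees that rest on the Bonferroni inequality, which here gives the bound $\sqrt{2\log K}$. Spline spaces with equally spaced knots are not nested. We know of no limit law for the search over all of them, and no account of how covariance weighting affects it.

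In this article we derive these limit laws and their consequences for power. We borrow several ideas. Splitting a spline projection into a shift-averaged part and an aliasing part is familiar in approximation theory (Blu and Unser, 1999). Additive corrections that depend on scale are due to Dümbgen and Spokoiny (2001). Hall (1985) found that overlapping the cells of a chi-square test increases its power, and we obtain a related gain by maximizing. Our Gaussian approximation is that of Koike (2019).

Section 2 gives the model and the results, Section 3 evaluates the constants for cubic splines, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Methodology

### 2.1 Modeling framework

For $i=1,\dots,n$ and $t_j=j/m$, $j=1,\dots,m$, we observe
$$Y_i(t_j)=\beta_0(t_j)+X_i(t_j)\beta(t_j)+V_i(t_j)+\epsilon_{ij}.$$
The $V_i$ are i.i.d. centred Gaussian processes with covariance kernel $G$, and the $\epsilon_{ij}$ are independent $\mathcal N(0,\sigma^2)$ errors. Both $G$ and $\sigma>0$ are fixed. The $m\times m$ error covariance $\Sigma=(G(t_j,t_{j'}))+\sigma^2I$ is taken as known, as in Theorem 2.1 of Ghosal and Maity. We test $H_0:\beta\equiv0$ conditionally on the covariates. These are centred so that $\sum_iX_i\equiv0$, which only changes $\beta_0$.

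Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|\cdot\|_j$ for that of the Sobolev space $H^j[0,1]$. Write $|F|$ for the Euclidean norm of the grid values of a function $F$. Throughout, we assume the following for some integer $\gamma\ge0$.

**(E)** If $\gamma=0$, then $G$ has finite rank. If $\gamma\ge1$, the reproducing kernel Hilbert space of $G$ is $H^\gamma[0,1]$ with an equivalent norm $\|\cdot\|_G$, and for some $c_G>0$,
$$\big|\,\|h\|_G^2-c_G\|h^{(\gamma)}\|^2\big|\le C\|h\|_\gamma\|h\|_{\gamma-1}.$$

**(X)** We have $w(t):=n^{-1}\sum_iX_i(t)^2\ge c>0$ and $n^{-1}\sum_i\|X_i\|_{C^{\gamma+1}}^2\le C$.

When $\gamma=0$, the error is white noise apart from finitely many directions, as in the simulations of Ghosal and Maity. For $\gamma\ge1$, (E) holds for the $(\gamma-1)$-fold integrated Brownian motion with a random polynomial start. It also holds for the Matérn process of smoothness $\gamma-1/2$. In both examples $\|h\|_G^2$ is a positive definite form in $h(0),\dots,h^{(\gamma-1)}(0)$ plus $c_G\|\mathcal Lh\|^2$, where $\mathcal L$ is a monic differential operator of order $\gamma$.

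Limits are taken as $K\to\infty$, with $n$ and $m$ depending on $K$. We assume that the grid is dense, in the sense that for a fixed $\delta>0$,

**(D)** $K\le\kappa^{1-\delta}$, where $\kappa=m^{1/\max(1,2\gamma)}$.

### 2.2 Equivalent projection form

Let $\mathbb S_k$ be the space of splines of order $r$ on $[0,1]$ with simple knots $1/k,\dots,(k-1)/k$. Its dimension is $k+r-1$, and cubic splines have $r=4$. For $r=1$ we use left-continuous versions. Let $(f_{kj})_j$ be an $L^2$-orthonormal basis of $\mathbb S_k$.

Identifying functions with their grid values, put $q(F,F')=F^T\Sigma^{-1}F'$ and
$$S(f)=n^{-1/2}\sum_iq(X_if,Y_i),\qquad \Gamma(f,g)=n^{-1}\sum_iq(X_if,X_ig).$$
The score $S$ is Gaussian, with mean $\sqrt n\,\Gamma(\cdot,\beta)$ and covariance $\Gamma$. Let $\Gamma_{kl}$ be the matrix $(\Gamma(f_{ki},f_{lj}))_{i,j}$, and define
$$Z_k=\frac{\sum_jS(f_{kj})^2-\operatorname{tr}\Gamma_{kk}}{\sqrt2\,\|\Gamma_{kk}\|_F}.$$

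The statistic of Ghosal and Maity is exactly $\max(Z_k,0)^2$. Indeed, their ridge penalty orthonormalizes the basis in $L^2$. Centring makes the slope design $\Sigma^{-1}$-orthogonal to the intercept design, so the intercept variance drops out by the Woodbury identity. We write $p_k$ for the p-value of their test. Under $H_0$,
$$\operatorname{cov}(Z_k,Z_l)=\frac{\|\Gamma_{kl}\|_F^2}{\|\Gamma_{kk}\|_F\|\Gamma_{ll}\|_F}.\tag{1}$$

### 2.3 Null distribution of the search

For a fixed $b\ge0$, consider
$$M(b)=\max_{J\le k\le K}\big\{Z_k-b\sqrt{\log k}\big\}.$$
The choice $b=0$ is the plain search. For $\gamma<r$, define
$$\psi(\xi)=\frac{|\xi|^{2\gamma-2r}}{\sum_{j\in\mathbb Z}|\xi+j|^{-2r}},\qquad a_j=\int_{\mathbb R}\psi(\xi)\psi(\xi-j)\,d\xi,$$
$$\nu=1-\frac{a_0}{\sum_{j\in\mathbb Z}a_j},\qquad \lambda^2=\frac1{a_0}\int_{\mathbb R}\{\xi\psi'(\xi)+\psi(\xi)/2\}^2d\xi .$$
Since $\psi(\xi)\le C/(1+\xi^2)$, we have $0<a_j\le C/(1+j^2)$, and hence $0<\nu<1$.

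**Theorem 2.1.** *Assume that*

a) *$H_0$ holds and $\gamma<r$;*

b) *either $K^\delta\le J\le K^{1-\delta}$, or $J=1$ and $b\le\sqrt{2\nu}$.*

*Put $\theta=\sqrt{2\nu}-b$. If $\theta\ne0$, then*
$$\sup_z\Big|P\big\{M(b)\le\theta\sqrt{u_0}+\sqrt{1-\nu}\,z\big\}-\Phi(z)^\tau\Big|\to0,\qquad \tau=\frac{\lambda}{|\theta|}\sqrt{\frac{2(1-\nu)u_0}{\pi}},$$
*where $u_0=\log K$ for $\theta>0$ and $u_0=\log J$ for $\theta<0$. If $\theta=0$, then*
$$\sup_{z\ge0}\Big|P\big\{M(b)\le\sqrt{1-\nu}\,z\big\}-\exp\Big\{-\frac{\lambda\log(K/J)}{2\pi}e^{-z^2/2}\Big\}\Big|\to0 .$$

Taking $b=0$ and $J=1$ gives
$$\max_{k\le K}Z_k=\sqrt{2\nu\log K}+\sqrt{(1-\nu)\log\log K}+o_p(1).\tag{2}$$

The proof, in Appendix B, approximates $Z_k$ by a sum of two independent terms. One has variance $1-\nu$ and varies smoothly with $\log k$. The other has variance $\nu$, depends on where the knots fall, and is nearly uncorrelated across most pairs of values of $k$.

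Weighting by $\Sigma^{-1}$ acts like differentiating the splines $\gamma$ times. Once $\gamma\ge r$, only their singularities at the knots survive, and the smooth term disappears.

**Theorem 2.2.** *Assume that*

a) *$H_0$ holds;*

b) *$\gamma\ge r$.*

*Then $\sup_z\big|P(\max_{k\le K}Z_k\le z)-\Phi(z)^K\big|\to0$.*

**Corollary 2.3.** *Under $H_0$, if $\gamma<r$ then*
$$-\log\min_{k\le K}p_k=\nu\log K+\sqrt{2\nu(1-\nu)\log K\,\log\log K}+o_p\big(\sqrt{\log K}\big).$$
*If $\gamma\ge r$, then $P(K\min_{k\le K}p_k>x)\to e^{-x}$ for every $x>0$.*

Both are proved in Appendix C. With errors this smooth, the correction for $K$ independent tests is asymptotically exact, although all the tests examine one hypothesis on one data set.

### 2.4 Power of the search

Each test below rejects above its exact null $(1-\alpha)$-quantile, which can be simulated from the Gaussian law of $S$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $\Delta_k=EZ_k\ge0$ under the alternative. We first consider a narrow search.

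**Theorem 2.4.** *Let $\mathcal K=\{k:K(1-1/\log K)\le k\le K\}$, and assume that*

a) *$\gamma<r$;*

b) *the median of $(\Delta_k)_{k\in\mathcal K}$ tends to $\Delta\in(0,\infty)$.*

*Then at least half of the single tests with $k\in\mathcal K$ have power at most $\Phi(\Delta-z_\alpha)+o(1)$. The test based on $\max_{k\in\mathcal K}Z_k$ has power at least*
$$\Phi\big(\Delta/\sqrt{1-\nu}-z_\alpha\big)-o(1).$$

The gain arises because the maximum of the knot-dependent terms is almost deterministic. Maximizing therefore removes a fraction $\nu$ of the variance and keeps the signal.

For a wide search, the penalty must be exactly right. Put $N=nm$ and $\varrho(x)=(\sqrt x/N)^{2s/(4s+1)}$, and let $\mathcal B_s$ be the unit ball of the Hölder space $C^s[0,1]$.

**Theorem 2.5.** *Assume that*

a) *$\gamma=0$ and $\Gamma(f,f)\ge c|f|^2$ for all $f$ (the latter is automatic if $G=0$);*

b) *$0<s\le r$, $J\ge K^\delta$, and $JN^\delta\le N^{2/(4s+1)}\le KN^{-\delta}$.*

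*If $b=\sqrt{2\nu}$, there is a constant $C_1$ such that the power of the test based on $M(b)$ tends to one, uniformly over $\beta\in\mathcal B_s$ with $\|\beta\|\ge C_1\varrho(\log\log N)$.*

*For every other $b\ge0$, there are $c_1>0$ and a sequence $\beta\in\mathcal B_s$ with $\|\beta\|\ge c_1\varrho(\log N)$ against which the power is at most $\alpha+o(1)$.*

The rate $\varrho(\log\log N)$ is the optimal adaptive rate in the white noise model (Spokoiny, 1996). In particular, the plain search misses it even with exact calibration. Both theorems are proved in Appendix D.

## 3. Numerical Illustration

Let $s_p(\xi)=\sum_j|\xi+j|^{-p}$. Folding the integrals that define $\nu$ onto $[0,1]$ gives
$$1-\nu=\int_0^1\frac{s_{4(r-\gamma)}}{s_{2r}^2}\,d\xi\Big/\int_0^1\frac{s_{2(r-\gamma)}^2}{s_{2r}^2}\,d\xi .$$
Table 1 lists the values for cubic splines, obtained by numerical integration.

**Table 1.** Cubic splines. The smallest null p-value is $K^{-\nu+o_p(1)}$, where we set $\nu=1$ for $\gamma\ge4$.

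| Process $V$ | $\gamma$ | $\nu$ | Gain $(1-\nu)^{-1/2}$ in Theorem 2.4 |
|---|---|---|---|
| Finite rank | 0 | 0.06 | 1.03 |
| Ornstein–Uhlenbeck | 1 | 0.28 | 1.18 |
| Matérn 3/2 | 2 | 0.42 | 1.32 |
| Matérn 5/2 | 3 | 0.65 | 1.69 |
| Matérn 7/2, 9/2, … | $\ge4$ | 1 | not applicable |

The first and last rows show that a very smooth kernel and its finite rank truncation lie at opposite extremes. No single multiplicity correction for the number of knots can be sharp for both.

## 4. Discussion and Future Work

We have found the null law of the search over all numbers of knots on both sides of the threshold $\gamma=r$. For finite rank $V$, we have also identified the one penalty of the form $b\sqrt{\log k}$ that makes the search adaptive.

The limits involve iterated logarithms, so critical values for small $K$ should be simulated. The theorems assume known $\Sigma$ and smooth covariates observed without error. With an estimated covariance, permuting the response curves still calibrates $M(b)$ exactly, but we have not proved the limit laws in that case.

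Two regimes remain untreated: searches that cross $k\approx\kappa$, and non-integer $\gamma$. The formula for $\nu$ suggests that the transition then occurs at $\gamma=r-1/2$, which we leave as a conjecture.

## Appendix A. Preliminaries

Put $L=\log K$, $J_1=\lceil\exp\{(\log L)^5\}\rceil$ and $\bar\Phi=1-\Phi$. Unless stated otherwise, $J_1\le k,l\le K$. Positive constants $c,C$ may change from line to line.

We use four published results.

**(T1)** (Koike, 2019, Theorem 3.1.) Take $d$ centred quadratic forms in a centred Gaussian vector, and a centred Gaussian $d$-vector with variances bounded away from zero. Suppose the fourth cumulants of the forms are uniformly $o(\log^{-6}d)$, and the two covariance matrices differ entrywise by $o(\log^{-2}d)$. Then the Kolmogorov distance between the two maxima tends to zero.

**(T2)** (Leadbetter et al., 1983, Sections 7.3, 8.2 and 9.2.) Let $U$ be a standardized stationary Gaussian process. Suppose its correlation satisfies $\rho(u)=1-\lambda^2u^2/2+o(u^2)$ at zero and $\rho(u)\log u\to0$ at infinity. Then
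$$P\Big(\max_{[0,T]}U>z\Big)\le\Big(1+\frac{\lambda T}{2\pi}\Big)e^{-z^2/2},\qquad z\ge0.$$
Moreover, let $I_1,\dots,I_p$ be disjoint intervals, and let $T\to\infty$ with $\lambda Te^{-z_j^2/2}/(2\pi)\to x_j$. Then
$$P\Big(\max_{TI_j}U\le z_j\text{ for all }j\Big)\to\exp\Big\{-\sum_jx_j\operatorname{length}(I_j)\Big\}.$$

**(T3)** (Ibid., Section 4.2.) For $d$ jointly Gaussian standard variables with correlations $0\le\rho_{kl}\le\bar\rho<1$,
$$|P(\max\le z)-\Phi(z)^d|\le C_{\bar\rho}\sum_{k<l}\rho_{kl}\,e^{-z^2/(1+\rho_{kl})}.$$

**(T4)** (Saulis and Statulevičius, 1991, Chapter 2.) Suppose the $j$th cumulant of a standardized variable $Z$ is at most $j!/D^{j-2}$ in modulus for all $j\ge3$. Then, as $D\to\infty$, $P(Z\ge z)/\bar\Phi(z)\to1$ uniformly for $0\le z=o(D^{1/3})$.

Every standardized Gaussian quadratic form satisfies $P(Z>z)\le Ce^{-cz}$ with absolute constants. So under $H_0$, for any $J'\to\infty$,
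$$\max_{k\le J'}Z_k\le O_p(\log J').\tag{3}$$

We also need four analytic facts. By scaling, for $f\in\mathbb S_k$ and each knot interval $I$,
$$\sup_I(f^{(j)})^2\le Ck^{2j+1}\int_If^2.\tag{4}$$

For $\gamma\ge1$, the smoothing spline identity (Wahba, 1990, Chapter 1) reads
$$q(F,F)=\min_{h\in H^\gamma}\big\{\|h\|_G^2+\sigma^{-2}|F-h|^2\big\}.\tag{5}$$
The minimizing pair $(h,F-h)$ is the point of least norm in an affine subspace of a Hilbert space. It is linear in $F$, and $q(F,F')$ is the inner product of the two minimizing pairs.

Combining $\|v\|\le m^{-1/2}|v|+\|v'\|/m$ with the interpolation inequality $\|v\|_j\le C\|v\|^{1-j/\gamma}\|v\|_\gamma^{j/\gamma}$ gives
$$\|v\|_j\le C\kappa^{j-\gamma}(\|v\|_\gamma+|v|),\qquad 0\le j\le\gamma.\tag{6}$$

Finally, suppose $\|h_i\|_\gamma\le A_i$ and $\|h_i\|_{\gamma-1}\le\eta A_i$ for $i=1,2$. Polarizing (E) gives
$$\Big|\langle h_1,h_2\rangle_G-c_G\int h_1^{(\gamma)}h_2^{(\gamma)}\Big|\le C\eta A_1A_2.\tag{7}$$

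Bounds on $q(Xf,Xg)$ are proved for a single curve with $\|X\|_{C^{\gamma+1}}\le1$. They pass to $\Gamma$ by homogeneity and (X).

## Appendix B. Proof of Theorem 2.1

Put $\Lambda_k=m/\sigma^2$ if $\gamma=0$, and $\Lambda_k=c_Gk^{2\gamma}$ if $1\le\gamma<r$.

**Lemma B.1.** *We have*
$$\|\Gamma_{kk}\|_{op}\le C\Lambda_k,\qquad\|\Gamma_{kk}\|_F\asymp\Lambda_k\sqrt k.\tag{8}$$
*Under $H_0$, the covariances of $(Z_k)$ differ uniformly by $O(L^{-4})$ from those of*
$$\tilde Z_k=\sqrt{1-\nu}\,U(\log k)+\zeta_k .$$
*Here $U$ satisfies the hypotheses of (T2). The vector $\zeta$ is centred Gaussian and independent of $U$, with $\operatorname{var}\zeta_k=\nu$ and $\sum_l\operatorname{cov}(\zeta_k,\zeta_l)^2\le CL^{32}$.*

*Proof.* Put $\eta=J_1^{-1/2}+(K/\kappa)^{1/2}$. By (D), $\eta$ is eventually smaller than any power of $1/L$.

*Step 1: removing the grid.* Define
$$\Gamma^0_{kl}=\sqrt{\Lambda_k\Lambda_l}\,(kl)^{-\gamma}\Big(\int wf_{ki}^{(\gamma)}f_{lj}^{(\gamma)}\Big)_{i,j}.$$
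We claim that
$$\|\Gamma_{kl}-\Gamma_{kl}^0\|_F\le C\eta\sqrt{\Lambda_k\Lambda_l\min(k,l)}.\tag{9}$$
Take $f\in\mathbb S_k$ and $g\in\mathbb S_l$ of norm one.

Suppose first that $\gamma=0$. Then $\sigma^2\Sigma^{-1}=I-R$ with $R\succeq0$ and $\operatorname{tr}R\le\operatorname{rank}G$. Hence
$$\sigma^2\Gamma(f,g)=\sum_j(wfg)(t_j)-f^T\bar Rg,$$
where $\bar R=n^{-1}\sum_i\operatorname{diag}(X_i)R\operatorname{diag}(X_i)$ is nonnegative definite with bounded trace.

Let $\bar f=f(t_j)$ on $(t_{j-1},t_j]$. Applying (4) to $f$ on cells that contain a knot, and to $f'$ on the other cells, gives $\|\bar f-f\|^2\le Ck/m$. Thus $|f|^2\sim m$, and the sum above equals $m\{\int wfg+O(\eta)\}$. The term in $\bar R$ contributes $O(m)$ to the Frobenius norm. This proves (9) and the first bound in (8).

Now suppose that $1\le\gamma<r$. Then $F=Xf\in H^\gamma$, with $\|F\|_j\le Ck^j$ for $j\le\gamma$. By (5), $q(F,F)\le\|F\|_G^2\le Ck^{2\gamma}$, which is the first bound in (8).

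Let $h$ be the minimizer in (5) and put $v=F-h$. Then $\|v\|_\gamma+|v|\le Ck^\gamma$, so (6) gives $\|v\|_{\gamma-1}\le Ck^\gamma/\kappa$. With $y=v^{(\gamma-1)}$, summing over knot intervals gives
$$\sum_I\sup_Iy^2\le k\|y\|^2+2\|y\|\|y'\|\le Ck^{2\gamma}/\kappa .$$
Also, by (4),
$$\sum_I\sup_I\big\{(F^{(\gamma)})^2+k^{-2}(F^{(\gamma+1)})^2\big\}\le Ck^{2\gamma+1}.$$
Integrating by parts on each $I$ and using Cauchy–Schwarz, we get $|\int F^{(\gamma)}v^{(\gamma)}|\le Ck^{2\gamma}\sqrt{k/\kappa}$. Together with (7), this gives
$$0\le\|F\|_G^2-q(F,F)\le\|F\|_G^2-\|h\|_G^2\le2\langle F,v\rangle_G\le C\eta k^{2\gamma}.$$
The form $\langle\cdot,\cdot\rangle_G-q$ is nonnegative definite. So Cauchy–Schwarz, (7) and the Leibniz rule yield
$$q(Xf,Xg)=c_G\int X^2f^{(\gamma)}g^{(\gamma)}+O(\eta k^\gamma l^\gamma).$$
This is an operator norm bound on a matrix of rank $O(\min(k,l))$, and (9) follows.

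*Step 2: removing the boundary.* There is an exponentially decaying spline $\varphi$ of order $r$ with integer knots whose integer translates are orthonormal. It satisfies $|\hat\varphi(\xi)|^2=|\xi|^{-2r}/\sum_j|\xi+j|^{-2r}$ (Daubechies, 1992, Section 5.4).

The kernel $k\sum_j\varphi(kt-j)\varphi(kt'-j)$ on $[0,1]^2$ is the compression of an orthogonal projection. Its range lies in $\mathbb S_k$ and its trace is $k$. Subtracting it from $\sum_jf_{kj}(t)f_{kj}(t')$ therefore leaves a nonnegative definite kernel of trace $r-1$. This remainder lies in $\mathbb S_k\otimes\mathbb S_k$ and has $L^2$ norm at most $r-1$. Differentiating in both variables and using (4), we obtain
$$\Big\|k^{-2\gamma}\sum_jf_{kj}^{(\gamma)}(t)f_{kj}^{(\gamma)}(t')-k\,\Omega(kt,kt')\Big\|_{L^2([0,1]^2)}\le C,$$
where $\Omega(x,x')=\sum_j\varphi^{(\gamma)}(x-j)\varphi^{(\gamma)}(x'-j)$ satisfies $|\Omega(x,x')|\le Ce^{-c|x-x'|}$.

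Combining this with (9) gives
$$\frac{\|\Gamma_{kl}\|_F^2}{\Lambda_k\Lambda_l\sqrt{kl}}=\sqrt{kl}\iint_{[0,1]^2}w(t)w(t')\Omega(kt,kt')\Omega(lt,lt')\,dt\,dt'+O(\eta).$$
Since $w$ is Lipschitz, replacing $w(t')$ by $w(t)$ and then extending $t'$ to $\mathbb R$ costs $O(\sqrt{kl}/(k+l)^2)$. Put $\omega=w^2/\int w^2$ and $F_k(t,y)=\sqrt k\,\Omega(kt,kt+ky)$. We conclude that
$$\|\Gamma_{kl}\|_F^2=\Lambda_k\Lambda_l\sqrt{kl}\,\Big(\int w^2\Big)\big\{\langle F_k,F_l\rangle_\omega+O(\eta)\big\},\tag{10}$$
where the inner product is that of $L^2([0,1]\times\mathbb R,\ \omega(t)\,dt\,dy)$.

*Step 3: the two components.* Expand $\Omega(x,x+y)=\sum_jg_j(y)e^{2\pi\mathrm ijx}$, where
$$g_j(y)=\int_{\mathbb R}\varphi^{(\gamma)}(x)\varphi^{(\gamma)}(x+y)e^{-2\pi\mathrm ijx}dx.$$
Taking Fourier transforms gives $\hat g_0=(2\pi)^{2\gamma}\psi$ and $\int|g_j|^2=(2\pi)^{4\gamma}a_j$. Constant factors cancel in (1), so we rescale $\Omega$ to make $\sum_j\int|g_j|^2=1$. Then $\int g_0^2=1-\nu$.

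Define the real functions
$$F_k^0=\sqrt k\,g_0(ky),\qquad F_k^1=\sum_{0<|j|\le L^8}\sqrt k\,g_j(ky)e^{2\pi\mathrm ijkt}.$$
As $\omega$ is bounded and $a_j\le C/j^2$, we have $\|F_k-F_k^0-F_k^1\|_\omega=O(L^{-4})$. The Fourier coefficients of $\omega$ satisfy $\hat\omega(0)=1$ and $|\hat\omega(j)|\le C/|j|$. Hence
$$\langle F_k^1,F_l^0\rangle_\omega=O(L^8/J_1),\qquad \|F_k^1\|_\omega^2=\nu+O(L^{-8}).$$

Next, $\langle F_k^0,F_l^0\rangle_\omega=(1-\nu)\rho(\log k-\log l)$, where
$$\rho(u)=(1-\nu)^{-1}\int e^{u/2}g_0(e^uy)g_0(y)\,dy .$$
The function $g_0$ is the autocorrelation of an exponentially decaying piecewise polynomial. It is therefore Lipschitz, and both it and its derivative decay exponentially. It follows that $|\rho(u)|\le Ce^{-|u|/2}$ and that $u\mapsto e^{u/2}g_0(e^u\cdot)$ is differentiable in $L^2$. By Plancherel,
$$-\rho''(0)=\int(yg_0'+g_0/2)^2\Big/\int g_0^2=\lambda^2 .$$

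Let $U$ have correlation $\rho$. Let $\zeta$ be independent of $U$, with covariance equal to $\nu$ times the Gram matrix of the vectors $F_k^1/\|F_k^1\|_\omega$. Then (1) and (10) give the covariance statement and the second part of (8). Finally,
$$|\operatorname{cov}(\zeta_k,\zeta_l)|\le C\sum_{0<|j|,|j'|\le L^8}|\hat\omega(j'l-jk)|.$$
For fixed $k,j,j'$, the map $l\mapsto j'l-jk$ is injective. Minkowski's inequality and Parseval's identity now give $\sum_l\operatorname{cov}(\zeta_k,\zeta_l)^2\le CL^{32}$. ∎

By (8), the fourth cumulant of $Z_k$ is $O(1/k)$. Given thresholds $1\le x_k\le C\sqrt L$, multiply $Z_k$ and $\tilde Z_k$ by $(\max_lx_l)/x_k$. The covariance error becomes $O(L^{-3})$, so (T1) applies. For any sets $\mathcal K\subset[J_1,K]$ it gives
$$P(Z_k\le x_k\text{ for all }k\in\mathcal K)-P(\tilde Z_k\le x_k\text{ for all }k\in\mathcal K)\to0.\tag{11}$$
All thresholds used below lie in this range.

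**Lemma B.2.** *With probability tending to one, $\zeta_k\le\sqrt{2\nu\log k}+1/\log L$ for all $k\in[J_1,K]$. Moreover,*
$$P\Big(\max_{k\in\mathcal K}\zeta_k\ge\sqrt{2\nu u}-1/\log L\Big)\to1,$$
*uniformly over $u\in[\log J_1,L]$ and sets $\mathcal K\subset[J_1,K]$ with at least $e^uL^{-3}$ elements.*

*Proof.* The first statement fails with probability at most
$$\sum_{k\le K}k^{-1}\exp(-\sqrt{\log J_1}/\log L)\le CL\exp\{-(\log L)^{3/2}\}\to0.$$

For the second, each $\zeta_k$ has correlation above $1/L$ with at most $CL^{34}$ others. A greedy choice gives $d\ge ce^uL^{-37}$ indices in $\mathcal K$ whose pairwise correlations are at most $1/L$. By Slepian's inequality, their maximum is stochastically at least
$$\sqrt\nu\Big\{\sqrt{1-1/L}\,\max_{1\le i\le d}\xi_i+L^{-1/2}\xi_0\Big\},$$
with $\xi_i$ i.i.d. standard normal. This is at least $\sqrt{2\nu u}-O_p(\log L/\sqrt u)$, and $\sqrt u\ge(\log L)^{5/2}$. ∎

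*Proof of Theorem 2.1.* The process $U$ has an absolutely continuous version with $E\int_0^LU'^2=\lambda^2L$. By Cauchy–Schwarz, its largest oscillation over subintervals of $[0,L]$ of length $L^{-2}$ is $O_p(L^{-1/2})$. We claim that, for $J_1\le J\le K'\le K$ with $K'\ge2J$,
$$\max_{J\le k\le K'}\{\tilde Z_k-b\sqrt{\log k}\}=\max_{\log J\le u\le\log K'}\{\sqrt{1-\nu}\,U(u)+\theta\sqrt u\}+O_p(1/\log L).\tag{12}$$
The upper bound is the first part of Lemma B.2. For the lower bound, condition on $U$ and let $u$ maximize the right side. Take an interval of length $L^{-2}$ in the range that contains $u$. It contains at least $e^uL^{-3}$ of the points $\log k$, so the second part of the lemma applies.

Suppose for now that $J_1\le J\le K^{1-\delta}$, with $J\ge K^\delta$ if $\theta<0$. The relevant levels are $z\asymp\sqrt{\log L}$. At these levels, a shift of order $1/\log L$ multiplies $e^{-z^2/2}$ by $1+o(1)$, so the error in (12) is harmless. For $\theta=0$, the result now follows from (11), (12) and (T2).

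Let $\theta\ne0$, and choose $z$ with $\tau\bar\Phi(z)\to x\in(0,\infty)$. We need the probability that
$$U(u)\le z+\frac{|\theta|\,|\sqrt u-\sqrt{u_0}|}{\sqrt{1-\nu}}\qquad\text{for all }u\in[\log J,L].$$
Put $T=2\sqrt{(1-\nu)u_0}/(|\theta|z)$. Then $T\to\infty$, $T=o(L)$ and $\lambda Te^{-z^2/2}/(2\pi)\to x$.

At $|u-u_0|=Ty$, the boundary is $z+\{y+o(1)\}/z$, uniformly for $y\le y_0$. Bracketing it by step functions and using (T2), the probability of no crossing with $y\le y_0$ tends to $\exp(-x\int_0^{y_0}e^{-y}dy)$.

Since $u_0\ge\delta L$, the boundary is at least $z+cy/z$ over the whole range. By the inequality in (T2), a crossing with $y>y_0$ has probability at most $C\sum_{j\ge\lfloor y_0\rfloor}e^{-cj}$. Letting $y_0\to\infty$ gives the limit $e^{-x}$, which is also the limit of $\Phi(z)^\tau$. Monotonicity gives uniformity in $z$.

It remains to add the indices $k<J_1$ when $J=1$. If $\theta>0$, (3) bounds their contribution by $o_p(\sqrt L)$, which is negligible. If $\theta=0$, put $J_2=\lceil\exp\{(\log\log J_1)^5\}\rceil$ and apply the result just proved to the range $[J_2,J_1]$. That range contributes $O_p(\sqrt{\log\log L})$. By (3), the indices below $J_2$ contribute at most $O_p\{(\log\log L)^5\}$. Both are $o_p(\sqrt{\log L})$, and so negligible. ∎

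## Appendix C. Proofs of Theorem 2.2 and Corollary 2.3

Now $\gamma\ge r$ and $m=\kappa^{2\gamma}$. Put
$$\Lambda_k=k^{2r-1}\kappa^{2\gamma-2r+1},\qquad H=(\kappa/K)^{1/2}\ge K^{\delta/2}.$$
Let $f\in\mathbb S_k$ have norm one. On the two intervals adjoining a knot $a$, write $f(t)=P_a(t)+[f]_a(t-a)_+^{r-1}$ with $P_a$ a polynomial. By (4), $\sum_a[f]_a^2\le Ck^{2r-1}$. Let $(h,v)$ be the minimizing pair in (5) for $F=Xf$.

*Step 1: upper bound.* Fix a function $\phi$ supported in $[-1,1]$ such that $x_+^{r-1}+\phi(x)$ is infinitely differentiable. Then
$$\tilde f(t)=f(t)+\sum_a[f]_a\kappa^{1-r}\phi(\kappa(t-a))$$
is smooth. The added terms have disjoint supports, each containing $O(m/\kappa)$ grid points. By scaling,
$$\|\tilde f\|_\gamma^2+|f-\tilde f|^2\le C\Lambda_k,\qquad\|\tilde f\|_{\gamma-1}^2\le C\Lambda_k/\kappa.\tag{13}$$
Using $X\tilde f$ as a competitor in (5) gives $\|\Gamma_{kk}\|_{op}\le C\Lambda_k$.

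*Step 2: lower bound.* Let $\nabla$ be the $\gamma$th forward difference with step $d\in[1/\kappa,2/\kappa]$, where $d$ is a multiple of $1/m$. For each knot $a$, consider the grid points $t$ with $a+d/2\le t+\gamma d\le a+d$. Their number is of order $md$. At these points,
$$\nabla(Xf)(t)=\nabla(XP_a)(t)+[f]_aX(t+\gamma d)(t+\gamma d-a)^{r-1}.$$
We have $(\nabla h(t))^2\le Cd^{2\gamma-1}\int_t^{t+\gamma d}(h^{(\gamma)})^2$. So the squares of the left side, summed over $a$ and $t$, total at most
$$C(md^{2\gamma}\|h\|_\gamma^2+|v|^2)\le Cq(Xf,Xf).$$
By (4), the squares of $\nabla(XP_a)(t)$ total at most $Cmd^{2\gamma+1}k^{2r-1}$. Averaging over subjects and using $w\ge c$ gives
$$\Gamma(f,f)\ge c\,\kappa^{2\gamma-2r+1}\sum_a[f]_a^2-Ck^{2r-1}/\kappa.$$

Fix $p$, and group the knot intervals into consecutive blocks of between $p$ and $2p$ intervals. Requiring $f$ to vanish on the first interval of each block imposes at most $rk/p$ linear conditions. On each block, such an $f$ is the sum of the terms $[f]_a(t-a)_+^{r-1}$ over the knots inside the block. Hence $1=\|f\|^2\le C_pk^{1-2r}\sum_a[f]_a^2$. By the Courant–Fischer theorem, for every $\varepsilon>0$ and large $K$,
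$$\Gamma_{kk}\text{ has at least }(1-\varepsilon)k\text{ eigenvalues above }c_\varepsilon\Lambda_k.\tag{14}$$
In particular, (8) holds in this case too.

*Step 3: localization at the knots.* Let $A_f=\{a:[f]_a\ne0\}$. Choose a smooth function $\chi$ with values in $[0,1]$ that equals one within $1/\kappa$ of $A_f$ and vanishes at distance $H/\kappa$ or more. We may take $\sup_t|\chi^{(j)}(t)|\le C(\kappa/H)^j$ for $j\le\gamma$.

Put $u=h-X\tilde f$. By (13), $\|u\|_\gamma+|u|\le C\sqrt{\Lambda_k}$, so (6) gives $\|u\|_j\le C\kappa^{j-\gamma}\sqrt{\Lambda_k}$. Consider the competitor $h_*=X\tilde f+\chi u$. Its residual is $Xf-h_*=\chi v$, and
$$h_*^{(\gamma)}-\chi h^{(\gamma)}=(1-\chi)(X\tilde f)^{(\gamma)}+\sum_{j=1}^\gamma\binom\gamma j\chi^{(j)}u^{(\gamma-j)}.$$
Where $\chi\ne1$, the function $\tilde f=f$ is locally a polynomial of degree below $r$. The first term therefore has norm $O(k^{r-1})$. It follows that
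$$\|h_*^{(\gamma)}-\chi h^{(\gamma)}\|+\|h\|_{\gamma-1}+\|h_*\|_{\gamma-1}\le C\sqrt{\Lambda_k}/H.\tag{15}$$
By (E) and (15), the cost of $(h_*,\chi v)$ in (5) exceeds the minimum by at most $C\Lambda_k/H$. By Pythagoras, its squared distance from $(h,v)$ obeys the same bound.

Now let $g\in\mathbb S_l$ have norm one, and suppose $A_f$ and $A_g$ are more than $2H/\kappa$ apart. The two cutoffs then have disjoint supports. By (7) and (15), the two competitor pairs have inner product $O(\sqrt{\Lambda_k\Lambda_l}/H)$. Returning to the minimizing pairs,
$$|\Gamma(f,g)|\le C\sqrt{\Lambda_k\Lambda_l/H}.\tag{16}$$

*Step 4: correlations.* Let $D=\gcd(k,l)$. For $0<i<k$ and $0<j<l$, the integer $il-jk$ is a multiple of $D$, and each value is taken at most $D$ times. So at most $n_{kl}=D+4Hkl/\kappa$ knots of $\mathbb S_k$ lie within $2H/\kappa$ of a knot of $\mathbb S_l$.

Thus (16) holds for all $g$ and for all $f$ in a subspace of codimension at most $n_{kl}$. Using Step 1 on the orthogonal complement gives
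$$\|\Gamma_{kl}\|_F^2\le C\Lambda_k\Lambda_l\{n_{kl}+\min(k,l)/H\}.$$
By (1) and (8),
$$0\le\rho_{kl}:=\operatorname{cov}(Z_k,Z_l)\le C_0\Big\{\frac{\gcd(k,l)}{\sqrt{kl}}+\frac1H\Big\}.\tag{17}$$

We also need $\rho_{kl}\le\bar\rho<1$ for $k<l$. Fix a small $\varepsilon>0$. If $k>(1-\varepsilon)l$, then $\gcd(k,l)\le l-k<\varepsilon l$, and (17) gives $\rho_{kl}\le1/2$.

If $k\le(1-\varepsilon)l$, regard $Z_k$ and $Z_l$ as centred quadratic forms in one standard Gaussian vector. The first has rank below $k+r$. By von Neumann's trace inequality, $\rho_{kl}^2$ is at most the share of $\|\Gamma_{ll}\|_F^2$ carried by its $k+r$ largest eigenvalues. By (8), and (14) with $\varepsilon/2$, this share is bounded away from one.

*Step 5: conclusion.* By (3), indices below $J_1$ can be ignored. By (8) and (T1), the remaining $Z_k$ may be replaced by Gaussian variables with the same covariances. Choose $z$ with $K\bar\Phi(z)\to x\in(0,\infty)$, so that $e^{-z^2}\asymp L/K^2$.

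In (T3), pairs with $\rho_{kl}\le2C_0/H$ contribute $O(L/H)$. The other pairs satisfy $\rho_{kl}\le2C_0\gcd(k,l)/\sqrt{kl}$, and
$$\sum_{k,l\le K}\frac{\gcd(k,l)}{\sqrt{kl}}\le\sum_{D\le K}\Big(\sum_{i\le K/D}i^{-1/2}\Big)^2\le CKL.$$
They therefore contribute $O(L^2K^{1-2/(1+\bar\rho)})$. Both contributions tend to zero, and Theorem 2.2 follows by monotonicity in $z$. ∎

*Proof of Corollary 2.3.* By (8), the $j$th cumulant of $Z_k$ is at most $j!(C/\sqrt k)^{j-2}$. So (T4) gives $p_k/\bar\Phi(Z_k)\to1$, uniformly over $k\ge J_1$ and $0<Z_k\le L$. Also $P(\min_{k<J_1}p_k\le J_1^{-2})\le1/J_1$, and $J_1=K^{o(1)}$. The two claims now follow from (2) and Theorem 2.2. ∎

## Appendix D. Proofs of Theorems 2.4 and 2.5

Under the alternative, $Z_k=Z_k^0+\Delta_k+W_k$. Here $(Z_k^0)$ has the null law, $W_k$ is centred Gaussian, and
$$\Delta_k=\frac{n\sum_j\Gamma(f_{kj},\beta)^2}{\sqrt2\,\|\Gamma_{kk}\|_F}.$$
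By (8), $\operatorname{var}W_k\le C\Delta_k/\sqrt k$. So with probability tending to one, uniformly in $\beta$,
$$|W_k|\le C\sqrt L\,k^{-1/4}(1+\Delta_k)\qquad\text{for all }k\in[J_1,K].\tag{18}$$

*Proof of Theorem 2.4.* By (8) and Lyapunov's theorem, each $Z_k^0$ is asymptotically standard normal. With (18), this gives the statement about single tests.

Let $\mathcal K'$ be any subset containing at least half of $\mathcal K$. By Lemma B.2, $\max_{\mathcal K'}\zeta_k=\sqrt{2\nu L}+o_p(1)$. Also $U(\log k)=U(L)+o_p(1)$ uniformly on $\mathcal K$. By (11),
$$\max_{k\in\mathcal K'}Z_k^0-\sqrt{2\nu L}\ \xrightarrow{d}\ \mathcal N(0,1-\nu).$$
Taking $\mathcal K'=\mathcal K$ shows that the critical value is $\sqrt{2\nu L}+\sqrt{1-\nu}\,z_\alpha+o(1)$. Now take for $\mathcal K'$ the indices at which $\Delta_k$ is at least its median. Then (18) gives the power bound. ∎

*Proof of Theorem 2.5.* Here $\log N\asymp L$, $\|\Gamma_{kk}\|_F\asymp m\sqrt k$, and $|\Gamma(f,g)|\le C|f||g|$.

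Let $b=\sqrt{2\nu}$ and $k_0=\lceil(N/\sqrt{\log L})^{2/(4s+1)}\rceil$. For each $k\in[k_0,2k_0]$, choose $f\in\mathbb S_k$ with $\sup_t|f(t)-\beta(t)|\le Ck^{-s}$ (de Boor, 2001, Chapter XII). If $C_1$ is large, condition a) gives
$$\Gamma(f,\beta)\ge cm\|f\|^2-Cm\|f\|k^{-s}\ge cm\|f\|\|\beta\|.$$
Hence $\Delta_k\ge cN\|\beta\|^2/\sqrt{k_0}\ge cC_1^2\sqrt{\log L}$ on this range.

By (11) and (12), the maximum of $Z_k^0-b\sqrt{\log k}$ over the range is $O_p(1)$. By Theorem 2.1, the critical value is $O(\sqrt{\log L})$. The first claim follows from (18) when $C_1$ is large.

Now let $b\ne\sqrt{2\nu}$. For a small $\varepsilon>0$, put $k_1=\lceil\{N/(\varepsilon\sqrt L)\}^{2/(4s+1)}\rceil$ and
$$\beta(t)=k_1^{-s}\sum_{i=0}^{k_1-1}\xi_i\,\phi(k_1t-i),\qquad \xi_i\in\{-1,1\}.$$
Here $\phi\ne0$ is a fixed smooth function supported in $(0,1)$, small enough that $\beta\in\mathcal B_s$. Then $\|\beta\|=\|\phi\|k_1^{-s}\ge c_1\varrho(\log N)$.

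The linear map $\xi\mapsto(\Gamma(f_{kj},\beta))_j$ has rank below $k+r$ and squared norm at most $Cm^2k_1^{-2s-1}$. Take independent random signs. By Hoeffding's inequality and a net argument, the projection of $\xi$ on the row space of this map has squared length at most $C(k+L)$, with probability at least $1-K^{-2}$. That squared length never exceeds $k_1$. Since $k\ge J\ge L$, some choice of signs therefore satisfies
$$\Delta_k\le C\varepsilon\sqrt L\,\min\big(\sqrt{k/k_1},\sqrt{k_1/k}\big)\qquad\text{for all }k\in[J,K].$$

Let $I=[k_1N^{-\delta/2},k_1N^{\delta/2}]$. On the logarithmic scale, $I$ is at distance at least $cL$ from both $J$ and $K$. Theorem 2.1 applied to $I$ gives
$$\max_{k\in I}\{Z_k^0-b\sqrt{\log k}\}\le\theta\sqrt{u_0}-c_2\sqrt L+o_p(\sqrt L),$$
where $u_0$ refers to the full range $[J,K]$ and $c_2>0$ does not depend on $\varepsilon$. The critical value is $\theta\sqrt{u_0}+o(\sqrt L)$. So for small $\varepsilon$, (18) shows that with probability tending to one no index in $I$ causes a rejection.

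For $k\in[J,K]$ outside $I$, (18) gives $|Z_k-Z_k^0|\le N^{-c}$ simultaneously, with probability tending to one. By Theorem 2.1, lowering the critical value by $N^{-c}$ changes the null rejection probability by $o(1)$. The power is therefore at most $\alpha+o(1)$. ∎
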